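# A Polynomial Input-to-State Stable System with No Computable Strict ISS Lyapunov Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many methods turn a non-strict Lyapunov function into an explicit strict input-to-state stable (ISS) Lyapunov function. We show that this cannot always be done. We construct an ISS system, polynomial with integer coefficients, along which $|x|^2$ is non-increasing for every input, but none of whose strict ISS Lyapunov functions, time-varying ones included, is computable. We also identify the missing information. An oracle computes strict ISS Lyapunov functions for all computable, locally Lipschitz, time-periodic ISS systems if and only if it is high in the sense of computability theory. For such a system, no oracle is needed if it has a computable ISS gain, or if its input is an independent additive disturbance in each state equation. We illustrate the construction with a polynomial plant that is rendered ISS by a smooth state feedback, but by no computable locally Lipschitz static or time-periodic state feedback.

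## 1 Introduction

Input-to-state stability (Sontag, 1989) is usually proved, and then used in design, by means of a strict ISS Lyapunov function. The converse theorem of Sontag and Wang (1995) guarantees that such a function exists. Its proof takes a supremum over all inputs and all future times, so it does not supply a function that one can evaluate.

A large literature therefore starts from a non-strict Lyapunov function, which is often easy to find, and makes it strict by a formula. Building on Mazenc (2003), Malisoff and Mazenc (2005) did this for periodic systems whose decay rate is multiplied by a persistently exciting function $p(t)$. Other formulas cover conditions of LaSalle and Matrosov type (Mazenc & Nešić, 2004; Malisoff & Mazenc, 2009). Each requires a structural hypothesis. This raises the question of whether such hypotheses are needed. Given an explicit ISS system and an explicit non-strict Lyapunov function, is there always an explicit strict one?

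The known negative results do not answer this question. One group excludes particular classes of Lyapunov functions, such as polynomials (Ahmadi *et al.*, 2011; Zhao *et al.*, 2026). Another shows that stability of polynomial vector fields is undecidable (Korda, 2026; Shevchenko *et al.*, 2026). Undecidability concerns a family of systems, and does not prevent each stable member from having an explicit Lyapunov function. Indeed, every asymptotically stable homogeneous polynomial field has a rational one (Ahmadi & El Khadir, 2020).

We give a negative answer under a very generous reading of "explicit": we only ask that some algorithm evaluate the function to any prescribed accuracy. One fixed polynomial ISS system, with the non-strict Lyapunov function $|x|^2$, has no strict ISS Lyapunov function of this kind. The inputs are essential, since without them a computable strict Lyapunov function always exists. We also determine exactly which oracles make the converse theorem effective.

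Several of our tools are borrowed. We code tapes by real numbers as in Moore (1990), and we use the theorem of Hooper (1966) to control all initial states, as in Blondel *et al.* (2001). The two-register simulation of a discrete system by a flow is due to Branicky (1995), and a restarted counter machine also appears in Korda (2026). Our positive results use polynomial certificates on compact sets (Peet, 2009; Ratschan, 2018), summed in the manner of Conley (1978). The new ingredient is a system in which the size of the input selects a program and the size of the state selects a stage of its execution.

Section 2 contains the background and the discrete part of the construction. In Section 3, we state and prove our main results. Section 4 treats feedback design, and Section 5 concludes.

## 2 Preliminaries

We consider systems
$$\dot x=f(t,x,u),\qquad x\in\mathbb R^n,\ u\in\mathbb R^m, \tag{1}$$
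where $f$ is locally Lipschitz and has period $1$ in $t$. Time-invariant systems are included. Inputs are measurable and locally essentially bounded, and the classes $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual ones. The system is *ISS* if there are $\beta\in\mathcal{KL}$ and a *gain* $\gamma\in\mathcal K_\infty$ such that all solutions satisfy
$$|x(t)|\le\beta(|x(t_o)|,t-t_o)+\gamma(|u|_\infty),\qquad t\ge t_o\ge 0. \tag{2}$$
For a $C^1$ function $V(t,x)$, we write $\dot V=\partial_tV+\partial_xV\,f$.

**Definition 1.** A $C^1$ function $V:[0,\infty)\times\mathbb R^n\to[0,\infty)$ is a *strict ISS Lyapunov function* for (1) if there are $\alpha_1,\alpha_2,\alpha_3,\chi,\mu\in\mathcal K_\infty$ such that $\alpha_1(|x|)\le V\le\alpha_2(|x|)$, $|\nabla V|\le\alpha_3(|x|)$, and
$$|x|\ge\chi(|u|)\ \Rightarrow\ \dot V(t,x,u)\le-\mu(|x|). \tag{3}$$

We do not require $V$ to be periodic, and we never require its comparison functions to be computable.

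**Definition 2.** Let $X\subseteq\mathbb N$. A real function is *$X$-computable* if an algorithm that may query membership in $X$ returns its value to any requested accuracy, given access to arbitrarily accurate rational approximations of the argument. It is *computable* if this holds with $X=\emptyset$. System (1) is computable if $f$ is.

Computable functions include the elementary functions with computable constants. They are closed under composition, integration over compact intervals, inversion of $\mathcal K_\infty$ functions, and maximization over boxes, balls and annuli (Weihrauch, 2000). In particular, a true strict inequality between computable functions on such a compact set can be verified in finite time.

Let $\varphi_e$ be the partial function computed by the $e$-th program, and let $\mathrm{Tot}=\{e:\varphi_e\text{ is total}\}$. A set $X$ is *high* if $\mathrm{Tot}$ is computable from the halting problem relative to $X$, that is, if $\emptyset''\le_TX'$. The halting problem is high, and no computable set is. We use the following known results.

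**(F1)** A time-invariant $C^1$ system is ISS if $|x(t)|$ is non-increasing along all solutions and $\lim_{t\to\infty}|x(t)|\le\gamma(|u|_\infty)$ for some $\gamma\in\mathcal K_\infty$. This is a special case of Sontag and Wang (1996, Theorem 1). Cascades of ISS systems are ISS (Sontag, 1989).

**(F2)** Consider a forward complete differential inclusion on an open set, whose right side is locally Lipschitz with nonempty compact convex values. Let $\omega_1,\omega_2\ge0$ be continuous, and suppose all solutions satisfy $\omega_1(x(t))\le\beta(\omega_2(x(0)),t)$ with $\beta\in\mathcal{KL}$. Then there are a smooth $W$ and $\alpha\in\mathcal K_\infty$ such that $W\ge\alpha\circ\omega_1$ and $\dot W\le-W$ for all admissible velocities (Teel & Praly, 2000, Theorems 1 and 2).

**(F3)** From a program and an input, one can effectively construct a one-tape Turing machine that has an infinite run if and only if the program does not halt on that input. Here a run may start from any state and any two-way infinite tape (Hooper, 1966; see also Kari & Ollinger, 2008).

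**(F4)** If $\mathrm{Tot}$ is $\Sigma_2$ relative to $X$, then $X$ is high. This follows from Post's theorem, because $\mathrm{Tot}$ is $\Pi_2$. Every high $X$ computes a *dominant* function $D:\mathbb N\to\mathbb N$, meaning one that eventually exceeds each total computable function (Martin, 1966; Soare, 1987).

**(F5)** First-order statements about $(\mathbb R,+,\cdot,\le)$ are decidable (Tarski, 1951). In a semialgebraic set defined over $\mathbb Q$, the points with algebraic coordinates are dense and can be listed effectively.

A *closed formula* is built from finitely many inequalities $P(\xi)\ge0$, where the $P$ are integer polynomials, using "and" and "or". Equations are thus allowed.

**Lemma 3.** *For each closed formula, there are an integer polynomial $H(\xi,w)\ge0$ and a continuous map $\xi\mapsto w(\xi)$ with entries in $[0,1]$ that have the following properties. If $H(\xi,w)=0$ for some $w$, then the formula holds at $\xi$. If the formula holds at $\xi$, then $H(\xi,w(\xi))=0$.*

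*Proof.* For $P\ge0$, take $H=(P-(1+P^2)w^2)^2$ and $w(\xi)=(\max\{P,0\}/(1+P^2))^{1/2}$. Give each inequality its own variable $w$. Use sums for "and" and products for "or". ∎

The next lemma concerns a relation $\mathcal R_k$ on the cube $[0,k]^N$, where $k$ is a real parameter. The relation is empty for $k<0$. A *chain* is a sequence in which all consecutive pairs belong to $\mathcal R_k$, and its length is its number of steps. The relation preserves the first coordinate. We let $L(e,k)$ be the supremum of the lengths of the chains with first coordinate $e$, with $L(e,k)=0$ if there are none. Since $\mathcal R_k$ is compact, $L(e,k)=\infty$ exactly when there is an infinite such chain.

**Lemma 4.** *There are $N$ and a relation $\mathcal R_k$ as above, defined by a single closed formula in $(k,y,y^+)$, such that:*

*(i) If $e\in\mathbb N\setminus\mathrm{Tot}$, then $L(e,k)=\infty$ for exactly one $k$, which is an integer. For every other real $e$, $L(e,k)<\infty$ for all $k$.*

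*(ii) If $k\ge0$ and $(e,k)\notin\mathbb N^2$, then $L(e,k)\le2k+1$.*

*Proof.* We first express Turing machines by affine relations. A *rule* is a list $I=(q,q',a_1,b_1,a_1',b_1',a_2,b_2,a_2',b_2')$ of ten natural numbers. It leads from $(q,r_1,r_2)$ to $(q',r_1^+,r_2^+)$ if
$$b_ir_i-a_i=b_i'r_i^+-a_i'\in[0,1],\qquad i=1,2. \tag{4}$$

Take a Turing machine with symbols $0,\dots,B-1$. Associate with the symbol $s$ the map $[s](r)=(2s+r)/(2B)$ of $[0,1]$ into itself. Associate with a finite word the composition of these maps, which has the form $r\mapsto(a+r)/b$. Each move of the machine changes the state and replaces a prefix of each half-tape by another prefix. There are finitely many such replacements, and each gives a rule.

Coding a half-tape $s_1s_2\dots$ by $\sum_p2s_p(2B)^{-p}$ turns runs into orbits of these rules. Conversely, the intervals $[s]([0,1])$ are disjoint. We can therefore decode every $r\in[0,1]$ by setting $\mathrm{dec}([s](r))=s\,\mathrm{dec}(r)$, and $\mathrm{dec}=000\dots$ outside these intervals. Decoding turns orbits into runs. By (F3), we can thus compute from $(e,j)$ a finite set $S_{e,j}$ of rules that has an infinite orbit if and only if $\varphi_e(j)$ is undefined.

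Next, fix a deterministic counter machine with program lines $1,\dots,C$ and counters $c=(c_1,\dots,c_d)$, which starts at line $1$ with $c=(e,0,\dots,0)$. It first transfers $c_1$ to another counter, one unit at a time. Then, in rounds $j=0,1,2,\dots$, it does the following:

1. For each rule of $S_{e,j}$, it visits a marked line *show* with that rule in $(c_2,\dots,c_{11})$.
2. It visits a marked line *end*.
3. It runs the computation of $\varphi_e(j)$, and goes to the next round if this halts.

The marked lines are visited at no other times. Let $k(e,j)$ be $e+C$ plus the number of steps taken to reach *end* in round $j$. It is defined exactly when $\varphi_e(0),\dots,\varphi_e(j-1)$ are all defined.

Let $y=(e,\tau,\ell,c,F,I,r_1,r_2)\in\mathbb R^N$, where $\tau$ is a clock, $\ell$ a line, $F$ a flag and $I$ a stored rule. We put $(y,y^+)\in\mathcal R_k$ if $y,y^+\in[0,k]^N$, $e^+=e$, and one of the following holds.

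*Tick.* We have $\tau^+=\tau+1$, and $(I,r_1,r_2)$ is unchanged. The pair $(\ell^+,c^+)$ results from executing line $\ell\in\{1,\dots,C\}$, where the test "$c_i\ne0$" is read as "$c_i\ge1$". The flag satisfies one of three conditions:

- $F^+=0$;
- $F^+=F$, and $\ell$ is one of the lines other than *end*;
- $F^+=1$, $\ell=$ *show*, and $(c_2,\dots,c_{11})=I$.

*Reset.* We have $\tau=k$, $\ell=$ *end* and $F=1$. Condition (4) holds for the entries of $I$, and the first entry of $I^+$ equals the second entry of $I$. Finally, $\tau^+=e+C$, $\ell^+=1$, $c^+=(e,0,\dots,0)$ and $F^+=0$.

This is a closed formula. A chain has at most $k$ consecutive ticks. Between two consecutive resets, the machine runs from its initial configuration to *end* in exactly $k-e-C$ steps. The initial transfer can finish only if $e\in\mathbb N$, and then $k=k(e,j)$ for a unique $j$. This proves (ii).

At the second of these resets, $F=1$, so the stored rule was shown in round $j$ and belongs to $S_{e,j}$. An infinite chain therefore yields an infinite orbit of $S_{e,j}$.

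Conversely, if $k=k(e,j)$, an infinite orbit of $S_{e,j}$ yields an infinite chain: store the next rule of the orbit, and raise the flag when it is shown in round $j$. All entries lie in $[0,k]$, since no counter exceeds the clock.

Thus $L(e,k)=\infty$ if and only if $e\in\mathbb N$ and $k=k(e,j)$, where $j$ is the least argument at which $\varphi_e$ is undefined. This proves (i). ∎

For integers $e,k,M$, the statement $L(e,k)\le M$ is decidable by (F5).

**Lemma 5.** *Let $G(e,k)$ be a property of pairs of natural numbers whose failures can be enumerated using $X$. Suppose that:*

*(a) for each $e$, $G(e,k)$ holds for all large $k$;*

*(b) there is a $k_0$ such that, for all $e$ and all $k\ge k_0$, $G(e,k)$ implies $L(e,k)<\infty$.*

*Then $X$ is high.*

*Proof.* By Lemma 4(i), $e\in\mathrm{Tot}$ if and only if there are integers $K\ge k_0$ and $M$ such that $L(e,k)\le M$ for all natural $k<K$ and $G(e,k)$ holds for all $k\ge K$. This condition is $\Sigma_2$ relative to $X$, so (F4) applies. ∎

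## 3 Computability of Strict ISS Lyapunov Functions

Our main result gives the counterexample and shows that it is as hard as any computable system of the form (1).

**Theorem 6.** *There is a polynomial map $f_*(x,u)$ with integer coefficients, satisfying*
$$f_*(x,0)=-x,\qquad x^\top f_*(x,u)\le0\quad\text{for all }x,u, \tag{5}$$
*for which the systems*
$$(\Sigma_a)\quad\dot x=f_*(x,u),\qquad\qquad(\Sigma_b)\quad\dot x=f_*(x,\eta),\quad\dot\eta=-\eta+u$$
*are ISS and, for every $X\subseteq\mathbb N$, the following are equivalent:*

*$(C_1)$ $X$ is high.*

*$(C_2)$ Every computable ISS system (1) admits an $X$-computable strict ISS Lyapunov function of period $1$.*

*$(C_3)$ $\Sigma_a$ admits an $X$-computable strict ISS Lyapunov function.*

*$(C_4)$ $\Sigma_b$ admits an $X$-computable strict ISS Lyapunov function.*

*In particular, neither $\Sigma_a$ nor $\Sigma_b$ admits a computable strict ISS Lyapunov function.*

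In $\Sigma_b$, the disturbance is additive but enters only some of the equations. The conclusion is reversed when it enters all of them.

**Theorem 7.** *Let (1) be computable and ISS. Assume that either*

*(a) the estimate (2) holds with a computable $\gamma$, or*

*(b) $m=n$ and $f(t,x,u)=g(t,x)+u$.*

*Then (1) admits a computable strict ISS Lyapunov function of period $1$. A program for it can be found algorithmically from a program for $f$ and, in case (a), one for $\gamma$.*

Case (a) includes uniformly globally asymptotically stable systems without inputs, for which $\gamma$ is arbitrary.

We prove both theorems together. Steps 1–2 construct $f_*$ and establish ISS, so that $(C_2)$ implies $(C_3)$ and $(C_4)$. Steps 3–4 show that each of these implies $(C_1)$. Steps 5–7 prove $(C_1)\Rightarrow(C_2)$ and Theorem 7.

**Step 1: The system.** Let $H(k,y,y^+,w)$ be given by Lemma 3 for the relation $\mathcal R_k$. The state and the real input are
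$$x=(k,z_0,z,z')\in\mathbb R\times\mathbb C\times\mathbb C^N\times\mathbb C^N,\qquad u=(v_0,v,v',\sigma,w,\nu),$$
where $v_0,\sigma\in\mathbb R$, $v,v'\in\mathbb R^N$ and $\nu\in\mathbb R^4$. We identify $\mathbb C$ with $\mathbb R^2$, and write $y=\operatorname{Re}z$ and $y'=\operatorname{Re}z'$. Define $f_*$ by
$$\dot k=-hk,\quad\dot z_0=(\mathrm iv_0-h)z_0,\quad\dot z_j=(\mathrm iv_j-h)z_j,\quad\dot z_j'=(\mathrm iv_j'-h)z_j' \tag{6}$$
for $1\le j\le N$. The common damping coefficient is
$$h=(1-v_0)^2+v_0^2(h_0+h_1+h_2+h_3+h_4),$$
where
$$\begin{aligned}
h_0&=(|z_0|^2-k^2)^2+\textstyle\sum_{j=1}^N\big[(|z_j|^2-k^2)^2+(|z_j'|^2-k^2)^2\big],\\
h_1&=(2\operatorname{Re}z_0-k+k\nu_1^2)^2\,\big[H(k,y,y',w)+(\sigma-y_1)^2\big],\\
h_2&=(\operatorname{Im}z_0+k\nu_2^2)^2\,|v'|^2,\\
h_3&=(-2\operatorname{Re}z_0-k+k\nu_3^2)^2\,|y-y'|^2,\\
h_4&=(-\operatorname{Im}z_0+k\nu_4^2)^2\,|v|^2.
\end{aligned}$$
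Then $h\ge0$, $h(x,0)=1$ and $x^\top f_*=-h|x|^2$. This gives (5).

When $z_0=k\exp(\mathrm i\theta)$, the first factor of $h_i$, for $1\le i\le4$, equals $k^2(g_i(\theta)+\nu_i^2)^2$, where
$$g_1=2\cos\theta-1,\quad g_2=\sin\theta,\quad g_3=-2\cos\theta-1,\quad g_4=-\sin\theta.$$
For $k\neq0$, the input can make this factor vanish only where $g_i(\theta)\le0$.

**Step 2: Both systems are ISS.** Take a solution of $\Sigma_a$ with $|u|_\infty\le R$. Its norm is non-increasing. Suppose that the limit $r_\infty$ of the norm is positive. Then $\int_0^\infty h\,dt<\infty$, which forces $R\ge1$. The $h_i$ are bounded along the solution, and $h\ge\frac14\min\{1,\sum_ih_i\}$. Hence $(1-v_0)^2$ and all the $h_i$ are integrable on $[0,\infty)$.

By the Arzelà–Ascoli theorem, there are $t_p\to\infty$ such that $x(t_p+\cdot)$ converges locally uniformly to a curve $\bar x$. Along these shifts, $h\to0$, $h_i\to0$ and $v_0\to1$ in $L^1_{\rm loc}$. Consequently, $\bar k$ is constant and $h_0(\bar x)=0$. It follows that
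$$r_\infty=|\bar k|\sqrt{2N+2},\qquad\bar z_0=\bar k\exp(\mathrm i\theta),\qquad\dot\theta=1.$$

Consider a compact time interval on which $g_i(\theta)>0$. For large $p$, the first factor of $h_i$ along the shifted solution has a positive lower bound there, independent of $p$ and $\nu_i$. The second factor therefore tends to $0$ in $L^1$ on that interval. This has four consequences.

- Where $\cos\theta>1/2$, we have $(\bar y,\bar y')\in\mathcal R_{\bar k}$ and $\bar y_1\le R$. Indeed, the minimum of $H+(\sigma-y_1)^2$ over $|w|,|\sigma|\le R$ is continuous in $x$, so it vanishes along $\bar x$.
- While $\sin\theta>0$, $\bar y'$ is constant.
- Where $\cos\theta<-1/2$, we have $\bar y=\bar y'$.
- While $\sin\theta<0$, $\bar y$ is constant.

Thus $\bar y$ at $\theta=2\pi(l+1)$ equals $\bar y'$ at $\theta=2\pi l$. The values of $\bar y$ at these phases form an infinite chain, so $L(e,\bar k)=\infty$ for some $e\le R$.

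By Lemma 4(i), there are only finitely many such pairs $(e,\bar k)$. Hence $r_\infty$ is bounded by a finite non-decreasing function of $R$ that vanishes for $R<1$. Such a function has a $\mathcal K_\infty$ majorant. By (F1), $\Sigma_a$ is ISS, and so is the cascade $\Sigma_b$.

**Step 3: Solutions without dissipation.** Let $k>0$, and let $(y,y^+)\in\mathcal R_k$ be a fixed pair with first coordinate $e$. We build a solution on $[0,2\pi]$ that carries $y$ to $y^+$ with $h\equiv0$. Let $\zeta(y)\in\mathbb C^N$ have entries $y_j+\mathrm i\sqrt{k^2-y_j^2}$, and set
$$\theta=t-\pi,\quad z_0=k\exp(\mathrm i\theta),\quad v_0=1,\quad\nu_i=\sqrt{\max\{-g_i(\theta),1/4\}},\quad J=[5\pi/12,7\pi/12].$$

Start with $z=z'=\zeta(y)$ and $(\sigma,w)=0$.

- While $\theta\in-J$, rotate the entries of $z'$ to those of $\zeta(y^+)$, and move $(\sigma,w)$ to $(e,w(k,y,y^+))$.
- While $\theta\in J$, rotate the entries of $z$ to those of $\zeta(y^+)$, and move $(\sigma,w)$ back to $0$.

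At other times, hold these quantities constant. Each rotation is through an angle of at most $\pi/2$. All changes follow one fixed smooth profile that is flat at its endpoints, and $v,v'$ are the resulting angular velocities.

Clearly $h_0=0$. The second factors of $h_1,h_2,h_3,h_4$ can be nonzero only when
$$|\theta|\ge5\pi/12,\qquad\theta\in-J,\qquad|\theta|\le7\pi/12,\qquad\theta\in J,$$
respectively. On each of these sets the corresponding $g_i$ is at most $-1/4$, so the first factor vanishes. Hence $h\equiv0$, and we have a solution of $\Sigma_a$. Its input is Lipschitz. Renaming this input $\eta$ and using the new input $\eta+\dot\eta$ gives a solution of $\Sigma_b$.

For either system, there is a constant $C_0$, independent of $k,y,y^+$, for which this solution has the following properties.

**(P1)** The norm of the state is always at least $k$.

**(P2)** The input is bounded by $C_0(1+e)$ on $[0,2\pi]$, and by $C_0$ on $[0,1]$.

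**(P3)** The states at times $0$, $1$ and $2\pi$ are $\xi_0(k,y)$, $\xi_1(k,y)$ and $\xi_0(k,y^+)$, where $\xi_0$ and $\xi_1$ are fixed computable maps.

Here we used $1<5\pi/12$, which ensures that only $z_0$ and $\nu$ vary on $[0,1]$. That part of the solution exists for every $y\in[0,k]^N$.

**Step 4: $(C_3)\Rightarrow(C_1)$ and $(C_4)\Rightarrow(C_1)$.** Let $V$ be an $X$-computable strict ISS Lyapunov function for either system, with $\chi,\mu$ as in (3). Let $G(e,k)$ assert that
$$V\big(2\pi(l+1),\xi_0(k,y^+)\big)\le V\big(2\pi l+1,\xi_1(k,y)\big) \tag{7}$$
for all $l\in\mathbb N$ and all $(y,y^+)\in\mathcal R_k$ with first coordinate $e$. By continuity and (F5), if (7) fails, then it fails at a pair with algebraic coordinates. A failure is a strict inequality, so the failures of $G$ can be enumerated using $X$.

Shift the solution of Step 3 to $[2\pi l,2\pi(l+1)]$. If $k\ge\chi(C_0(1+e))$, then (3), (P1) and (P2) show that $V$ is non-increasing along it. Hence $G(e,k)$ holds, which is hypothesis (a) of Lemma 5.

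Now fix a positive integer $k_0\ge\chi(C_0)$. For $k\ge k_0$, the second bound in (P2) gives
$$V\big(2\pi l+1,\xi_1(k,y)\big)\le V\big(2\pi l,\xi_0(k,y)\big)-\mu(k), \tag{8}$$
*whatever the value of $e$*. Suppose that $G(e,k)$ also holds, and let $y^0,y^1,\dots$ be a chain with first coordinate $e$. By (7) and (8), the non-negative numbers $V(2\pi l,\xi_0(k,y^l))$ decrease by at least $\mu(k)>0$ at each step. The chain is therefore finite, so $L(e,k)<\infty$. This is hypothesis (b), and Lemma 5 shows that $X$ is high.

**Step 5: Certificates.** From now on, let (1) be any computable ISS system. A *certificate of level $R$* consists of rationals $R>0$ and $0<r<r'$, and a polynomial $P$ in $x,\cos2\pi t,\sin2\pi t$ with rational coefficients, such that for all $t$,
$$\begin{aligned}
&P<0\ \text{ for }|x|\le r,\qquad P>1\ \text{ for }|x|=r',\\
&\min\{\dot P,\,P,\,1-P\}<0\ \text{ for }|x|\le r',\ |u|\le R.
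\end{aligned} \tag{9}$$
Its *zone* is $\{(t,x):|x|<r',\ 0<P<1\}$. Let $A$ be a closed annulus centered at $0$ with positive rational radii. An *$R$-cover* of $A$ is a finite set of certificates of level $R$ whose zones cover $[0,1]\times A$. These conditions are strict inequalities on compact sets, so exhaustive search finds a certificate or a cover whenever one exists.

Let $\Gamma(R)$ be the infimum of the $\rho>0$ with the following property: for every $s$ there is a $T(s)$ such that $|x(t_o)|\le s$ and $|u|_\infty\le R$ imply $|x(t)|\le\rho$ for $t\ge t_o+T(s)$. By (2), $\Gamma(R)\le\gamma(R)$.

*Claim.* Let $R>0$ be rational. If the inner radius of $A$ exceeds $\Gamma(R)$, then $A$ has an $R$-cover. Moreover, every rational $r'>\Gamma(R)$ is the outer radius of a certificate of level $R$.

To prove this, choose $\rho$ strictly between $\Gamma(R)$ and the radius in question. By (2) and the definition of $\Gamma$, there is an $\tilde\alpha\in\mathcal K_\infty$ such that
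$$\max\{|x(t)|-\rho,0\}\le\tilde\alpha(1+|x(t_o)|)\exp(t_o-t)$$
whenever $|u|_\infty\le R$. By the Filippov–Ważewski relaxation theorem, the same estimate holds for the convexified inclusion. Represent time modulo $1$ by the argument of an extra state $\omega\in\mathbb C\setminus\{0\}$ with $\dot\omega=2\pi\mathrm i\omega$. Applying (F2) and restricting to $|\omega|=1$ gives a smooth $W(t,x)$ of period $1$ with
$$W\ge\alpha(\max\{|x|-\rho,0\}),\qquad\dot W\le-W\ \text{ for }|u|\le R.$$
Since $f(t,0,0)=0$, periodicity gives $W(t,0)=0$.

For $c>0$, put $P_c=W/c-1/2$. Then $P_c(t,0)=-1/2$, and $\dot P_c\le-1/2$ wherever $P_c\ge0$ and $|u|\le R$. Given $(t_*,x_*)\in[0,1]\times A$, take $c=W(t_*,x_*)>0$. Then $P_c$ satisfies (9) for small $r$ and large $r'$, and $P_c(t_*,x_*)=1/2$. If instead $r'>\rho$ is prescribed, take $c<\alpha(r'-\rho)/2$ and then $r$ small.

In both cases, the strict inequalities persist when $P_c$ is approximated in $C^1$, on $|x|\le r'$, by a polynomial of the required form. Compactness of $[0,1]\times A$ completes the proof of the claim.

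**Step 6: Assembling a Lyapunov function.** Fix a smooth $\psi:\mathbb R\to[0,1]$, computable together with its derivative, such that $\psi=1$ on $(-\infty,0]$, $\psi=0$ on $[1,\infty)$ and $\psi'<0$ on $(0,1)$. The *bump* of a certificate equals $\psi(P)$ for $|x|\le r'$ and $0$ elsewhere. It is smooth and computable, and it equals $1$ for $|x|\le r$. For $|u|\le R$, its derivative along (1) is non-negative everywhere and positive on the zone.

By the claim, applied with small levels, we can compute certificates $\mathcal C_0,\mathcal C_1,\dots$ with radii $r_i<r_i'$, where $r_0'=1$ and $r_{i+1}'=r_i/2$. The annuli
$$A_{-i}=\{r_{i+1}\le|x|\le r_i\}\ \ (i\ge0),\qquad A_j=\{jr_0\le|x|\le(j+1)r_0\}\ \ (j\ge1)$$
cover $\mathbb R^n\setminus\{0\}$. Each has a cover of some positive level, which we can find by search. Step 7 will establish the following stronger statement.

**(∗)** Using $X$, we can compute $R_j$-covers of $A_j$, for $j\ge1$, with $R_j\to\infty$.

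Assume (∗). For $j\ge1$, let $U_j$ be the average of the bumps in this cover. For $j=-i\le0$, let $U_j$ be the bump of $\mathcal C_i$ times the average of the bumps in a cover of $A_j$, and let $R_j$ be the smaller of the two levels.

Each $U_j$ takes values in $[0,1]$, equals $1$ at $x=0$, and vanishes outside a ball of known radius $s_j$. We have $\dot U_j\ge0$ for $|u|\le R_j$. On $A_j$, we have $0<U_j<1$, and $\dot U_j>0$ for $|u|\le R_j$. Finally, $s_j\to0$ as $j\to-\infty$.

The non-decreasing function $R\mapsto\sup\{s_j:R_j\le R\}$, with $\sup\emptyset=0$, is finite by (∗). It tends to $0$ with $R$, because $\inf_{j\ge-i}R_j>0$ for each $i$. Hence there is a $\chi\in\mathcal K_\infty$ with $\chi(R_j)\ge s_j$ for all $j$.

Compute rationals $0<c_j\le2^{-|j|}/(1+\max|\nabla U_j|)$, and set
$$U=\sum_{j\in\mathbb Z}c_jU_j,\qquad\bar c=\sum_{j\in\mathbb Z}c_j.$$
Then $U$ is $C^1$, periodic and $X$-computable. Also, $U(t,0)=\bar c$, and $0<U<\bar c$ for $x\ne0$. Compute rationals $\varepsilon_j>0$ such that $c_j\dot U_j\ge\varepsilon_j$ for $x\in A_j$ and $|u|\le R_j$.

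Suppose that $|x|\ge\chi(|u|)$. For each $j$, either $|u|\le R_j$ or $|x|>s_j$, so $\dot U_j\ge0$. If $x\in A_j$, the first alternative must hold. Thus
$$x\in A_j,\ \ |x|\ge\chi(|u|)\ \Rightarrow\ \dot U\ge\varepsilon_j. \tag{10}$$

The radii $s_j$ are known and $c_j\le2^{-|j|}$. From any rational $s>0$, we can therefore compute an index beyond which $U<s$ on every $A_j$. So we can compute a continuous $\lambda$ on $(0,\infty)$ such that $\lambda(s)\ge1/s$, and $\lambda(U)\ge j/\varepsilon_j$ on $A_j$ for all $j\ge1$. Put
$$V(t,x)=\int_{U(t,x)}^{\bar c}\lambda(s)\,ds.$$
This function is $C^1$, $X$-computable, periodic, positive definite and proper. It therefore admits the bounds $\alpha_1,\alpha_2,\alpha_3$ of Definition 1. Under the conditions in (10), we have $\dot V\le-\varepsilon_j/\bar c$ for every $j$, and $\dot V\le-j$ for $j\ge1$. Hence (3) holds for some $\mu\in\mathcal K_\infty$.

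**Step 7: Proof of (∗).** It suffices to give a terminating test that, for integers $1\le R\le j$, either returns an $R$-cover of $A_j$ or gives up, and that succeeds for each fixed $R$ when $j$ is large. For each $j$, we then use the largest successful $R$, or a cover of any level if there is none.

*Case $(C_1)$.* Let $D$ be an $X$-computable dominant function. Run the search for an $R$-cover of $A_j$ for $D(j)$ steps. For fixed $R$, the unrestricted search halts whenever $jr_0>\gamma(R)$. Its running time thus agrees for large $j$ with a total computable function, and is eventually less than $D(j)$. This proves $(C_1)\Rightarrow(C_2)$, and with it Theorem 6.

*Case (a) of Theorem 7, with $X=\emptyset$.* Compute a rational $q_R>\gamma(R)$. If $jr_0>q_R$, search for an $R$-cover, which exists by the claim. Otherwise, give up.

*Case (b) of Theorem 7, with $X=\emptyset$.* Put $\rho=jr_0/2$. Call a polygonal curve $\xi:[0,S]\to\mathbb R^n$ with rational break times and vertices a *lasso* if

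- $\xi(M)=\xi(0)$ for some integer $M$ with $1\le M\le S$;
- $|\xi(S)|>\rho$;
- $|\dot\xi-g(t,\xi)|<R+1$ on each closed linear piece.

Search in parallel for an $R$-cover of $A_j$ and for a lasso, and give up if a lasso is found first.

A lasso is a solution with input bounded by $R+1$, and its initial loop can be repeated arbitrarily often. By (2), its existence implies $\rho<\gamma(R+1)$. For fixed $R$ and large $j$, there is therefore a cover and no lasso, so the test succeeds.

It remains to show that the test always stops. If there is no $R$-cover, the claim gives $\Gamma(R)>\rho$. There are then solutions with $|u|_\infty\le R$ that start in a fixed ball and end in $\{|x|>\rho\}$ after arbitrarily long times. By (2), they all stay in one bounded set. For any $\varepsilon>0$, one of them has states within $\varepsilon$ of each other at two distinct integer times before its end. Shift these times to $0$ and $M$, and add $(1-t)(x(M)-x(0))$ to the solution on $[0,1]$.

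This closes the loop. For small $\varepsilon$, the new curve is a solution with input bounded by $R+1/2$. Polygonal interpolation on a fine rational mesh containing $M$, followed by a small perturbation of the vertices that keeps the loop closed, gives a lasso. This proves Theorem 7. ∎

**Remark 8.** Along $\Sigma_a$, the function $Q=|x|^2$ satisfies $\dot Q=-2h(x,u)Q$. This is a decay condition of the form used by Malisoff and Mazenc (2005), with $p(t)$ replaced by a non-negative polynomial in the state and input. Along $\Sigma_b$, the function $Q=|x|^2+|\eta|^2$ satisfies the non-strict dissipation inequality $\dot Q\le-|\eta|^2+|u|^2$. Theorem 6 shows that neither type of condition, even together with ISS, guarantees a computable strict ISS Lyapunov function.

**Remark 9.** Step 4 uses only that $V$ is $X$-computable, is non-negative, and satisfies the integrated form of (3) along solutions. It thus covers nonsmooth ISS Lyapunov functions. It also covers those in dissipative form, since $\dot V\le-\mu(|x|)+\Omega(|u|)$ with $\mu,\Omega\in\mathcal K_\infty$ implies a condition of the form (3).

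**Remark 10.** Neither system has a time-invariant semialgebraic strict ISS Lyapunov function, even with non-computable coefficients. If $V$ were one, the minimum of $V(\xi_0)-V(\xi_1)$ and the maximum of $V(\xi_0)$ over $y\in[0,k]^N$ would be semialgebraic functions of $k$, positive for $k\ge k_0$ by (8). Their ratio would be polynomially bounded. By (7), there would be an integer $p$ such that, for each $e$, $L(e,k)\le k^p$ for all large $k$. Lemma 5 would then make $\emptyset$ high.

## 4 Illustration

Strict Lyapunov functions are sought largely because they lead to feedback laws. One might hope to avoid the obstruction by designing the feedback in some other way. We next show that the obstruction can apply to the feedback itself. Here $u$ is a disturbance and $\delta$ is a scalar control.

**Theorem 11.** *There is a plant $\dot x=\tilde f(x,u,\delta)$, polynomial with integer coefficients, with the following properties.*

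*(i) For every high $X$, some $X$-computable $C^\infty$ feedback $\delta=\kappa(x)$ renders the plant ISS.*

*(ii) If an $X$-computable, locally Lipschitz feedback $\delta=\kappa(t,x)$, constant or periodic in $t$, renders the plant ISS, then $X$ is high. In particular, no such feedback is computable.*

*Proof.* Add a timer $s$ to the vector $y$. For $k\ge1$, let $\mathcal R_{k,\delta}$ relate two points $(y,s)$ and $(y^+,s^+)$ of $[0,k]^N\times[0,1]$ if they have the same first coordinate and one of the following holds:

- *Advance:* $(y,y^+)\in\mathcal R_k$ and $(1+\delta^2)(s^+-s)\le1$.
- *Restart:* $s=1$ and $s^+=0$.

For $k<1$, let the relation be empty. This is a closed formula. Define $\tilde f$ as in Step 1, using $N+1$ in place of $N$ and the polynomial $H$ that Lemma 3 gives for this formula.

(i) Let $D$ be an $X$-computable dominant function. Choose an $X$-computable smooth $b:\mathbb R\to\mathbb R$ such that $b(0)=0$, $b(k)\ge2k+1$ for $k\ge1$, and $b(k)\ge D(k)$ at positive integers. Put $\kappa(x)=b(k)$.

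By the argument of Step 2, a solution with $|u|_\infty\le R$ that does not tend to zero has $R\ge1$. It also yields an infinite chain of $\mathcal R_{\bar k,b(\bar k)}$ with first coordinate $e\le R$. Between two restarts, the timer must climb from $0$ to $1$. Whether or not there are infinitely many restarts, the chain therefore contains at least $1+b(\bar k)^2$ consecutive advances. Thus $L(e,\bar k)>b(\bar k)$.

By Lemma 4(ii), $e$ and $\bar k$ are integers, so $L(e,\bar k)>D(\bar k)$. For fixed $e$, the function $k\mapsto L(e,k)$ on $\mathbb N$ is computable after at most one infinite value is changed. It is therefore eventually less than $D$. Hence $\bar k$ is bounded in terms of $R$, and (F1) gives ISS.

(ii) Let $\gamma$ be a gain of the closed loop. By periodicity, $X$ computes integers
$$B(k)\ge1+\max\{\kappa(t,x)^2:t\ge0,\ |x|\le k\sqrt{2N+4}\}.$$
Suppose that $k\ge1$ and $L(e,k)\ge B(k)$. Follow a chain of length $B(k)$ while raising $s$ from $0$ in increments of $1/B(k)$, then restart and repeat. This gives an infinite chain that belongs to $\mathcal R_{k,\delta}$ for every $\delta$ with $1+\delta^2\le B(k)$.

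Concatenate the corresponding curves from Step 3. While $|\theta|\le5\pi/12$, take $w$ to be the value given by Lemma 3 at the current $\delta=\kappa(t,x(t))$. The result is a closed-loop solution of constant norm $k\sqrt{2N+4}$, with input bounded by $C_1(1+e)$ for a fixed constant $C_1$. By (2), $k\le\gamma(C_1(1+e))$.

Thus, for each $e$, the property $L(e,k)<B(k)$ holds for all large $k$. It is decidable using $X$, and it implies $L(e,k)<\infty$. By Lemma 5, $X$ is high. ∎

## 5 Conclusion

The converse ISS Lyapunov theorem is not effective, even for one polynomial system with a known quadratic non-strict Lyapunov function. Explicit constructions of strict ISS Lyapunov functions therefore need some hypothesis beyond ISS and non-strict decay. For computable, locally Lipschitz, periodic systems, a computable gain suffices, and so does an additive disturbance in every state equation. In general, the oracles that suffice are exactly the high ones.

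The obstruction is global, in that it involves arbitrarily large states and inputs, and we have not tried to reduce the dimension or degree of the examples. In Theorem 11, the control enters nonlinearly and the feedback is memoryless. We do not know the least dimension in which the obstruction occurs, or whether it can also exclude all computable dynamic controllers.
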